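# Stability and mean-square rate of the Riemannian information stochastic gradient: a threshold at the Gaussian model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information stochastic gradient (ISG) is an online method for estimating elliptically-contoured distributions. Its guarantees assume that the estimates stay in a compact set. The present work studies the method without this assumption, for multivariate generalized Gaussian distributions (MGGD) in dimension at least two. The scatter estimate converges almost surely if and only if the shape parameter satisfies $\beta\le1$. For $\beta>1$, it explodes with positive probability from every initial point, although the ordinary Riemannian stochastic gradient converges. When the shape is also estimated, explosion has positive probability for every true parameter. For $\beta\le 1$, the exact exponent of the mean-square error of the scatter estimate is obtained. With step-sizes $1/n$ and initialisation at the true parameter, it equals $\min\{1,e^{-\gamma_E}/(2\beta)\}$, where $\gamma_E$ is Euler's constant. For Gaussian data this is $0.2807\ldots$, in every dimension.

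**Keywords:** elliptically-contoured distribution, Riemannian information gradient, stability, mean-square rate.

## 1. Introduction

MGGD form one of the most widely used families of elliptically-contoured distributions [1]. Their tails are heavier than Gaussian for $\beta<1$, and lighter for $\beta>1$. Their negative log-likelihood is geodesically convex in the scatter matrix [2], and is usually minimised by fixed-point iterations [3].

For large datasets, Zhou and Said [4], and Zhou, Said and Berthoumieu [5], proposed the ISG method, which follows the natural gradient [6] of one observation at a time along geodesics. They obtained almost-sure convergence and a mean-square error $O(1/n)$, provided that the estimates remain in a compact neighbourhood of the true parameter. Table 1 of [5] also asserts global convergence for every known $\beta>0$, because the cost function has a single stationary point.

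Compactness is a common hypothesis, from the basic theorem of Bonnabel [7] to recent work on Riemannian natural gradients [8]. Known ways of removing it do not cover MGGD, whose gradient grows exponentially with the Riemannian distance. They require a globally Lipschitz gradient [4] or a bounded vector field [9]. Lai and Chen [10] give global guarantees for exponential covariance updates in Gaussian variational inference, where the sampled Hessians are bounded.

In Euclidean space, stability under weak growth conditions is studied in [11]. It is also known that superlinear growth can make an explicit scheme overshoot repeatedly [12], and that rare overshoots can ruin its moments [13]. The induction in Appendix B follows this idea. Growth alone cannot decide the present problem, since the gradient grows exponentially in both the stable and the unstable cases.

The present work asks whether ISG is stable, and what its mean-square error is when stability is not assumed. The answers rest on two observations.

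- An outlier expands the scatter estimate in its own direction. In the transverse directions, its effect is an expansion or a contraction, according to the sign of one constant $I_2$ of the metric. Contraction turns the next observation into a larger outlier. For the information metric, $I_2$ has the sign of $\beta-1$.
- In the stable case, an overshoot is repaired at a bounded speed. After rescaling the estimate by a power of its determinant, the time needed for this repair can be computed exactly to leading order.

Sections 2 and 3 give the setting. The results are stated in Section 4, illustrated in Section 5, and proved in the appendices.

## 2. The estimation problem

### 2.1. The MGGD family

Throughout, $m\ge2$, and $\mathcal P_m$ is the space of $m\times m$ positive definite matrices. For $\theta=(\mu,\Sigma,\beta)\in\mathbb R^m\times\mathcal P_m\times\mathbb R_+$, the MGGD has log-density
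$$
\ell(\theta;x)=\alpha(\beta)-\tfrac12\log\det\Sigma-\tfrac12\delta_x^\beta,\qquad \delta_x(\mu,\Sigma)=(x-\mu)^\dagger\Sigma^{-1}(x-\mu),
$$
where $\alpha(\beta)=\text{const}-\log\Gamma(1+\frac m{2\beta})-\frac m{2\beta}\log2$.

### 2.2. Problem formulation

The observations $x_1,x_2,\ldots$ are independent, with true parameter $\theta^*$. The cost function is the Kullback-Leibler divergence
$$
D(\theta)=\mathbb E[\ell(\theta^*;x)-\ell(\theta;x)].
$$
The unknown is $\theta=(\Sigma)$, $(\mu,\Sigma)$ or $(\mu,\Sigma,\beta)$, and the other parameters are held at their true values. For $\theta=(\Sigma)$, the function $D$ is geodesically convex [2, 5].

## 3. Necessary geometric concepts

An affine-invariant metric on $\mathcal P_m$ has the form
$$
\langle U,V\rangle_\Sigma=I_1\operatorname{tr}(\Sigma^{-1}U\Sigma^{-1}V)+I_2\operatorname{tr}(\Sigma^{-1}U)\operatorname{tr}(\Sigma^{-1}V),
$$
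with $J_1=I_1>0$ and $J_2=I_1+mI_2>0$. Its distance is denoted $\mathrm d$. All these metrics have the exponential map $\mathrm{Exp}_\Sigma(U)=\Sigma\exp(\Sigma^{-1}U)$. The ordinary metric has $I_2=0$. The information metric [14, 5] of the MGGD model has
$$
J_1=\frac{m+2\beta}{2(m+2)},\qquad J_2=\frac\beta2,\qquad I_2=\frac{\beta-1}{2(m+2)}.
$$

Put $T=\delta_x^\beta/2$, and let $u$ be the unit vector along $\Sigma^{-1/2}(x-\mu)$. The gradient formula of [5] becomes
$$
\Sigma^{-1/2}(\nabla_\Sigma\ell)\Sigma^{-1/2}=T(g\,uu^\dagger+bI)-rI,
$$
$$
g=\frac\beta{J_1},\qquad b=\frac\beta m\Big(\frac1{J_2}-\frac1{J_1}\Big),\qquad r=\frac1{2J_2}.
$$
Thus $b$ has the sign of $-I_2$, and $g+b>0$. For the information metric,
$$
g=\frac{2\beta(m+2)}{m+2\beta},\qquad b=\frac{2(1-\beta)}{m+2\beta},\qquad r=\frac1\beta,\qquad g+mb=2. \tag{1}
$$

The location carries its information metric $I_\mu\Sigma^{-1}$. Its gradient is
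$$
\nabla_\mu\ell=\nu\,\delta_x^{\beta-1}(x-\mu),\qquad \nu=\frac{\beta}{I_\mu}=\frac{2^{1/\beta-1}\,\Gamma(1+\frac m{2\beta})}{\Gamma(2+\frac{m-2}{2\beta})}.
$$
The shape carries its Fisher information $I_\beta$, which is positive and continuous in $\beta$. The printed location and shape scores in [5] contain sign misprints; the derivatives of $\ell$ are used here.

## 4. The ISG method without a stability assumption

### 4.1. Stochastic gradient

Fix a deterministic $\theta_0$, and constants $a>0$ and $n_0\ge0$. Set
$$
\gamma_n=\frac a{n+n_0},\qquad t_n=\sum_{k=1}^n\gamma_k=a\log n+O(1),\qquad t_0=0.
$$
The choice in [5] is $n_0=0$. The following updates are performed in turn, with $\beta=\beta_{n-1}$ on the right. Those of known parameters are omitted.
$$
\begin{aligned}
\mu_n&=\mu_{n-1}+\gamma_n\nu\,\bar\delta_n^{\beta-1}(x_n-\mu_{n-1}),\\
\Sigma_n&=\Sigma_{n-1}^{1/2}e^{U_n}\Sigma_{n-1}^{1/2},\qquad U_n=\gamma_n\big[T_n(g\,u_nu_n^\dagger+bI)-rI\big],\\
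\log\beta_n&=\log\beta+\frac{\gamma_n}{\beta I_\beta}\big[\alpha'(\beta)-\tfrac12\tilde\delta_n^\beta\log\tilde\delta_n\big].
\end{aligned}\tag{2}
$$
Here $\bar\delta_n$, $\delta_n$ and $\tilde\delta_n$ are the values of $\delta_{x_n}$ at $(\mu_{n-1},\Sigma_{n-1})$, $(\mu_n,\Sigma_{n-1})$ and $(\mu_n,\Sigma_n)$. Both $T_n=\delta_n^\beta/2$ and $u_n$ are computed at the second of these points. With the convention $\nu=0$ when $\mu$ is known,
$$
\delta_n=(1-\gamma_n\nu\bar\delta_n^{\beta-1})^2\bar\delta_n,\qquad \tilde\delta_n=\delta_ne^{r\gamma_n-(g+b)\gamma_nT_n}. \tag{3}
$$
ISG is recursion (2) with the information metric.

### 4.2. Global convergence analysis

**Proposition 1.** *Assume $I_2\le0$. Let $\theta=(\Sigma)$ with any $\beta>0$, or $\theta=(\mu,\Sigma)$ with $\frac12<\beta\le1$. Then $\theta_n\to\theta^*$ almost surely, for all $\theta_0$, $a$ and $n_0$.*

Let $L_n=-\log\lambda_{\min}(\Sigma^{*-1}\Sigma_n)$. Say that a run *explodes* if
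$$
L_n\to\infty\qquad\text{and}\qquad\liminf_n\frac{\log L_{n+1}}{L_n}>0.
$$
The error then grows like a tower of exponentials.

**Proposition 2.** *For all $\theta^*$, $\theta_0$, $a$ and $n_0$, explosion has positive probability in each of the following cases.*

1. *$\theta=(\Sigma)$ and $I_2>0$.*
2. *$\theta=(\mu,\Sigma)$, $I_2>0$ and $\beta>1$.*
3. *$\theta=(\mu,\Sigma,\beta)$, with the information constants (1).*

*In case 1, this probability tends to one when $\Sigma_0=\varepsilon\Sigma^*$ and $\varepsilon\to0$.*

The proofs are in Appendices A and B. Table 1 gives the consequences for ISG.

**Table 1.** Convergence analysis: MGGD, from any initial point.

| | Almost-sure convergence | Explosion with positive probability |
|---|---|---|
| $\theta=(\Sigma)$ | $0<\beta\le1$ | $\beta>1$ |
| $\theta=(\mu,\Sigma)$ | $\frac12<\beta\le1$ | $\beta>1$ |
| $\theta=(\mu,\Sigma,\beta)$ | never | every $\beta^*$ |

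The global convergence asserted in [5] therefore fails for $\beta>1$. For $\theta=(\Sigma)$, the information metric is responsible, since the ordinary metric gives convergence for every $\beta$. The case $\theta=(\mu,\Sigma)$ with $\beta\le\frac12$ is not settled here.

### 4.3. Rate of convergence

In this subsection, $\theta=(\Sigma)$, $0<\beta\le1$, and the metric is the information metric. Write $d_n=\mathrm d(\Sigma_n,\Sigma^*)$ and $\lambda_0=\lambda_{\min}(\Sigma^{*-1}\Sigma_0)$. Define
$$
\kappa=\frac{\lambda_0^\beta}{2\beta}\,\inf_{k\ge1}\,(k+n_0)e^{-t_{k-1}},\qquad \Lambda_n=(\log n)^{1/a}(\log\log n)^{1-1/a}.
$$
Note that $\kappa>0$ exactly when $a\le1$. The symbol $\asymp$ means that the ratio eventually lies between two positive constants.

**Proposition 3.** *Fix $\varepsilon>0$. If $a\le1$, then $\mathbb P(d_n>\varepsilon)=n^{-\kappa+o(1)}$. If $a>1$, then $-\log\mathbb P(d_n>\varepsilon)\asymp\Lambda_n$.*

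**Proposition 4 (mean-square rate).**

1. *If $\frac12<a\le1$ and $\kappa>1$, then $n\,\mathbb E\,d_n^2\to\dfrac{a^2}{2a-1}\cdot\dfrac{m(m+1)}2$.*
2. *If $\frac12<a\le1$ and $\kappa\le1$, then $\mathbb E\,d_n^2=n^{-\kappa+o(1)}$.*
3. *If $a>1$, then $-\log\mathbb E\,d_n^2\asymp\Lambda_n$. The error then decreases more slowly than any power of $n$.*

The proofs are in Appendices C and D. In [4, 5], the rate $O(1/n)$ is obtained for every $a>\frac12$, when the estimates lie almost surely in a fixed compact set. There is no contradiction, because for MGGD this hypothesis already fails at the first step.

Let $\psi$ be the digamma function. For $a=1$, one has $t_{k-1}=\psi(k+n_0)-\psi(1+n_0)$. Since $\log y-\psi(y)$ is positive and tends to zero, the infimum in $\kappa$ is explicit.

**Corollary 1.** *For $a=1$,*
$$
\kappa=\frac{\lambda_0^\beta\,e^{\psi(1+n_0)}}{2\beta}.
$$
*If $\kappa>1$, then $n\,\mathbb E\,d_n^2$ tends to the Cramér-Rao value $m(m+1)/2$. If $\kappa<1$, it tends to infinity. For $n_0=0$ and $\Sigma_0=\Sigma^*$, one has $\kappa=e^{-\gamma_E}/(2\beta)$.*

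As $e^{\psi(1+y)}>y+\frac12$, any offset $n_0\ge2\beta\lambda_0^{-\beta}-\frac12$ restores mean-square efficiency.

## 5. Application to Gaussian data

Take $\beta=1$, $\gamma_n=1/n$ and $\Sigma_0=\Sigma^*=I$, with known location zero. The first step gives $\lambda_{\max}(\Sigma_1)=e^{|x_1|^2-1}$. Every later step satisfies $\Sigma_n\succeq e^{-1/n}\Sigma_{n-1}$. Hence
$$
\mathbb P\big(\lambda_{\max}(\Sigma_n)\ge e\big)\ge\mathbb P(\chi^2_m\ge t_n+1).
$$
For $m=10$ and $n=10^6$, the right side exceeds $0.11$. Thus, after a million observations, more than a tenth of the runs started at the truth are wrong by a factor of at least $e$.

This bound has order $n^{-1/2+o(1)}$, and corresponds to $k=1$ in the definition of $\kappa$. The true order $n^{-0.2807\ldots+o(1)}$ comes from runs in which many small observations shrink the estimate before one large observation arrives.

## Appendix A. Proof of Proposition 1

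The following conventions hold in all appendices. By affine equivariance, take $\mu^*=0$ and $\Sigma^*=I$. Write $P_n=\Sigma_n^{-1}$, and let $\mathcal F_n$ be generated by $x_1,\ldots,x_n$. The letters $C,c$ denote positive constants that may change from line to line.

The variable $\tau_n=|x_n|^{2\beta^*}/2$ has a Gamma law with shape $m/(2\beta^*)$ and unit scale. It is independent of the uniform direction $\omega_n=x_n/|x_n|$. All projections of $x_n$ on unit vectors have the same bounded density.

With $y=x_n-\mu_n$, the scatter update reads
$$
\begin{aligned}
\Sigma_n&=e^{\gamma_n(bT_n-r)}\Big[\Sigma_{n-1}+(e^{g\gamma_nT_n}-1)\frac{yy^\dagger}{\delta_n}\Big],\\
P_n&=e^{\gamma_n(r-bT_n)}\Big[P_{n-1}-(1-e^{-g\gamma_nT_n})\frac{P_{n-1}yy^\dagger P_{n-1}}{\delta_n}\Big].
\end{aligned}\tag{A.1}
$$
The rank-one terms are zero if $y=0$. In this appendix $b\ge0$, so $U_n\succeq-r\gamma_nI$.

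**Step 1: the estimates do not collapse.** Let $W(\mu,\Sigma)=1+\operatorname{tr}\Sigma^{-1}+\mu^\dagger\Sigma^{-1}\mu$. Put $W_n=W(\mu_n,\Sigma_n)$, $W'=W(\mu_n,\Sigma_{n-1})$ and $R_n=1+|x_n|$.

One has $\bar\delta_n\le R_n^2W_{n-1}$. When the location is estimated, $0<2\beta-1\le1$. Its step therefore has $P_{n-1}$-norm
$$
\gamma_n\nu\bar\delta_n^{\beta-1/2}\le\gamma_n\nu R_nW_{n-1}^{1/2}.
$$
Consequently $W'\le(1+\gamma_n\nu R_n)^2W_{n-1}$.

Put $Q=I+\mu_n\mu_n^\dagger$. Then $y^\dagger Q^{-1}y\le R_n^2$, and the Cauchy-Schwarz inequality gives $y^\dagger P_{n-1}QP_{n-1}y\ge\delta_n^2/R_n^2$. Taking the trace of $P_nQ$ in (A.1) yields
$$
\log\frac{W_n}{W_{n-1}}\le\gamma_n(r+2\nu R_n)-(1-e^{-g\gamma_nT_n})\frac{\delta_n}{R_n^2W'}. \tag{A.2}
$$

Let $\mathsf e$ be a leading unit eigenvector of $P_{n-1}$. By symmetry, the event
$$
E_n=\{|x_n|\le1,\ |\mathsf e^\dagger x_n|\ge\tfrac12,\ x_n^\dagger P_{n-1}\mu_{n-1}\le0\}
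$$
has conditional probability at least a constant $\pi_0>0$. On this event, $\bar\delta_n\ge(W_{n-1}-1)/(4m)$.

Suppose that $W_{n-1}\ge K\ge4m+1$ and $\gamma_n\nu\le\frac12$. On $E_n$, (3) gives $\delta_n\ge W_{n-1}/(32m)$, and $W'\le4W_{n-1}$. The subtracted term in (A.2) is then at least $c\min(1,\gamma_nK^\beta)$, with $c$ independent of $K$.

Choose $K$ so that $c\pi_0K^\beta\ge\mathbb E(r+2\nu R_n)$, and set
$$
Y_n=r+2\nu R_n-cK^\beta\mathbf 1_{E_n}.
$$
Then $\mathbb E[Y_n|\mathcal F_{n-1}]\le0$. For large $n$, the increment of $\log W_n$ is at most $\gamma_nY_n$ whenever $W_{n-1}\ge K$.

The martingale $\sum\gamma_n(Y_n-\mathbb E[Y_n|\mathcal F_{n-1}])$ is bounded in $L^2$, so it converges. Its oscillation bounds the increase of $\log W_n$ during any late excursion above $\log K$. The overshoot at the start of an excursion is at most $\gamma_n(r+2\nu R_n)$, which tends to zero almost surely. Hence $\sup_nW_n<\infty$ almost surely.

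**Step 2: descent.** Let $z=\Sigma_{n-1}^{-1/2}(x-\mu_{n-1})$, where $x$ is an independent observation. Let $v=\Sigma_{n-1}^{-1/2}(\mu_n-\mu_{n-1})$. Then
$$
D(\theta_n)-D(\theta_{n-1})=\tfrac12\operatorname{tr}U_n+\tfrac12\mathbb E_x\big[|e^{-U_n/2}(z-v)|^{2\beta}-|z|^{2\beta}\big].
$$

If $\mu$ is known, then $v=0$. Uniformly over $U\succeq-r\gamma_1I$,
$$
\big||e^{-U/2}z|^{2\beta}-|z|^{2\beta}+\beta|z|^{2\beta-2}z^\dagger Uz\big|\le C\|U\|^2|z|^{2\beta}. \tag{A.3}
$$
This is Taylor's formula for $\|U\|\le1$. For $\|U\|>1$, it follows from the boundedness of $e^{-U/2}$.

If $\mu$ is estimated, let $O(\cdot)$ allow a factor polynomial in $W_{n-1}$ and $R_n$. Then $v$ and $U_n$ are $O(\gamma_n)$. Let $\bar U_n$ be the matrix $U_n$ computed at $\mu_{n-1}$. The location moves along the line through $x_n$, and $2\beta>1$, so $U_n-\bar U_n=O(\gamma_n^2)$. Thus
$$
h:=e^{-U_n/2}(z-v)-z=-v-\tfrac12\bar U_nz+(1+|z|)\,O(\gamma_n^2).
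$$
In place of (A.3), use the inequality
$$
|z+h|^{2\beta}\le|z|^{2\beta}+2\beta|z|^{2\beta-2}z^\dagger h+C|h|^{2\beta},
$$
which holds for $1<2\beta\le2$.

In both cases the first-order terms add up to $\gamma_n\langle\nabla D,\nabla\ell\rangle$ at $\theta_{n-1}$. Since $\mathbb E\nabla\ell=-\nabla D$,
$$
\mathbb E[D(\theta_n)|\mathcal F_{n-1}]\le D(\theta_{n-1})-\gamma_n\|\nabla D(\theta_{n-1})\|^2+CW_{n-1}^C\gamma_n^p,
$$
with $p=2$ in the first case and $p=2\beta>1$ in the second.

**Step 3: convergence.** By Step 1, the last term is almost surely summable. The Robbins-Siegmund theorem [15] states that, under an inequality of this form with a summable last term, the nonnegative process converges and the subtracted terms are summable. So $D(\theta_n)$ converges, and $\liminf\|\nabla D(\theta_n)\|=0$.

Since $\log\det\Sigma_n\le2D(\theta_n)+m/\beta$ and $W_n$ is bounded, the sequence $\theta_n$ is relatively compact. A subsequence therefore tends to a stationary point $(\mu,\Sigma)$.

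If the location is estimated, stationarity implies $\mathbb E[\delta_x^{\beta-1}\mu^\dagger(x-\mu)]=0$. With $p^*$ the true density, this expectation equals
$$
\int_{\mu^\dagger y>0}(y^\dagger\Sigma^{-1}y)^{\beta-1}\,\mu^\dagger y\,[p^*(\mu+y)-p^*(\mu-y)]\,dy,
$$
which is negative unless $\mu=0$. Geodesic convexity then gives $\Sigma=I$. Hence $D(\theta_n)\to0$, and relative compactness gives $\theta_n\to\theta^*$. ∎

## Appendix B. Proof of Proposition 2

**Step 1: reaching the unstable range.** In cases 1 and 2, set $j=0$ and $\beta_-=\beta$. In case 3,
$$
\alpha'(\beta)=\frac m{2\beta^2}\Big[\psi\Big(1+\frac m{2\beta}\Big)+\log2\Big]>0,
$$
because $\psi(1)>-\log2$. So $\tilde\delta_n\le1$ implies
$$
\log\beta_n-\log\beta_{n-1}\ge\gamma_n\frac{\alpha'(\beta)}{\beta I_\beta}>0,\qquad\beta=\beta_{n-1}.
$$
By (3), whatever the current state, $\tilde\delta_n\le1$ for all sufficiently large $|x_n|$. This has positive probability.

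If $\beta_0\le1$, then $\alpha'/(\beta I_\beta)$ has a positive minimum on $[\beta_0,1]$. Since $\sum\gamma_n=\infty$, for every $\beta_0$ there are $j\ge0$ and $\beta_->1$ with $\mathbb P(\beta_j\ge\beta_-)>0$.

In all three cases, as long as the current shape is at least $\beta_-$, there are fixed positive constants such that
$$
-b_1\le b\le-b_0,\qquad g_0\le g+b\le g_1,\qquad r\le r_1.
$$
In cases 2 and 3, $\nu$ is also bounded below by a positive constant, since it tends to $\frac12$ as $\beta\to\infty$. It follows from (3) that, for some $C_0\ge1$,
$$
\beta_{n-1}\ge\beta_-\ \text{ and }\ \bar\delta_n\ge C_0n^{C_0}\quad\Longrightarrow\quad\delta_n\ge\bar\delta_n\ \text{ and }\ \beta_n\ge\beta_{n-1}. \tag{B.1}
$$
Indeed, the hypothesis forces $\gamma_n\nu\bar\delta_n^{\beta-1}\ge2$ in cases 2 and 3, and then $\tilde\delta_n\le1$.

**Step 2: induction.** Put $s_n=\gamma_nT_n$. The matrix $U_n$ has eigenvalue $(g+b)s_n-r\gamma_n$ once, and eigenvalue $bs_n-r\gamma_n$ with multiplicity $m-1\ge1$. Therefore
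$$
\lambda_{\max}(\Sigma_n)\le e^{g_1s_n}\lambda_{\max}(\Sigma_{n-1}),\qquad\lambda_{\min}(\Sigma_n)\le e^{-b_0s_n}\lambda_{\max}(\Sigma_{n-1}). \tag{B.2}
$$

For a large constant $A$ and $n>j$, consider the property
$$
(H_n)\qquad\beta_{n-1},\beta_n\ge\beta_-,\qquad s_n\ge A+n,\qquad\log\lambda_{\max}(\Sigma_{n-1})\le\tfrac12b_0s_n.
$$
If $\beta_j\ge\beta_-$, then $(H_{j+1})$ holds for all large $|x_{j+1}|$. It thus has positive probability.

Assume $(H_n)$. By (B.2), $\lambda_{\min}(\Sigma_n)\le e^{-b_0s_n/2}$. Let $\mathsf e$ be a corresponding unit eigenvector. With conditional probability at least $1-Ce^{-b_0(A+n)/8}$,
$$
|\mathsf e^\dagger(x_{n+1}-\mu_n)|\ge e^{-b_0s_n/8},
$$
and then $\bar\delta_{n+1}\ge e^{b_0s_n/4}$. If $A$ is large, (B.1) applies, and
$$
s_{n+1}\ge\tfrac12\gamma_{n+1}e^{\beta_-b_0s_n/4}\ge e^{\beta_-b_0s_n/8}\ge(2+2g_1/b_0)\,s_n. \tag{B.3}
$$
Together with (B.2), this gives $(H_{n+1})$.

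Given $(H_{j+1})$, the induction therefore continues forever with probability at least $1-Ce^{-b_0A/8}$, which is positive for large $A$. On that event,
$$
\tfrac12b_0s_n\le L_n\le L_{n-1}+b_1s_n+r_1\gamma_n.
$$
Since $s_{n+1}\ge2s_n$, it follows that $L_n\asymp s_n$. Now (B.3) shows that the run explodes.

Finally, in case 1, the constants do not depend on $\Sigma_0$. For $\Sigma_0=\varepsilon I$ and fixed $A$, the probability of $(H_1)$ tends to one as $\varepsilon\to0$. Letting $A\to\infty$ proves the last assertion. ∎

## Appendix C. Proof of Proposition 3

Now $\mu=0$, $\beta\le1$, and (1) holds. Since $b\ge0$,
$$
\Sigma_n\succeq\lambda_0e^{-t_n/\beta}I,\qquad T_n\le\lambda_0^{-\beta}e^{t_{n-1}}\tau_n. \tag{C.1}
$$
The first lemma is an exponential drift estimate in the manner of Hajek [16].

**Lemma 1.** *There are $K,\eta>0$ such that $\mathbb P(\operatorname{tr}P_n>Ky)\le Cy^{-\eta n}$ for all $n\ge0$ and $y\ge1$.*

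*Proof.* Put $w=\operatorname{tr}P_{n-1}$. By (A.1) and the inequality $x_n^\dagger P_{n-1}^2x_n\ge\delta_n^2/|x_n|^2$,
$$
\operatorname{tr}P_n\le w\,e^{r\gamma_n-\Delta},\qquad\Delta=(1-e^{-g\gamma_nT_n})\frac{\delta_n}{|x_n|^2w}.
$$
Choose $\zeta>0$ with $2\zeta\le\beta\min(1/a,\,1-2\zeta)$. Let $\mathsf e$ be a leading unit eigenvector of $P_{n-1}$, so that $\delta_n\ge w|x_n|^2(\mathsf e^\dagger\omega_n)^2/m$.

Suppose $w\ge1$. Outside an event of conditional probability at most $Cw^{-\zeta/2}$, both $|x_n|^2$ and $(\mathsf e^\dagger\omega_n)^2$ exceed $w^{-\zeta}$. Also, $n\ge cw^{\beta/a}$ by (C.1). Outside that event, therefore,
$$
n\Delta\ge cw^{-\zeta}\min\big(n,\,w^{\beta(1-2\zeta)}\big)\ge cw^\zeta.
$$

Take $\eta=\zeta/4$ and $X_n=(\operatorname{tr}P_n/K)^{\eta n}$. If $K$ is large and $w\ge K$,
$$
\mathbb E[X_n|\mathcal F_{n-1}]\le X_{n-1}\,w^\eta e^{\eta ar}\big(Cw^{-\zeta/2}+e^{-c\eta w^\zeta}\big)\le\tfrac12X_{n-1}.
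$$
If $w<K$, then $X_n\le e^{\eta ar}$. So $\mathbb EX_n$ is bounded, and Markov's inequality concludes. ∎

Set $\mathcal K=\{\Sigma:\operatorname{tr}\Sigma^{-1}\le2K\}$. Lemma 1 gives $\mathbb P(\Sigma_n\notin\mathcal K)\le Ce^{-cn}$. The largest overshoots are measured by
$$
S_n=\max_{k\le n}\gamma_kT_k,\qquad S=\sup_k\gamma_kT_k.
$$

**Lemma 2.** *Let $\pi(s)$ be either $\mathbb P(S>s)$ or $\mathbb P(S_{\lfloor s\rfloor}>s)$, and let $s\to\infty$. If $a\le1$, then $-\log\pi(s)\sim\sigma s$, where $\sigma=2\beta\kappa/a$. If $a>1$, then $-\log\pi(s)\asymp s^{1/a}(\log s)^{1-1/a}$.*

*Proof.* Put $\sigma_k=\lambda_0^\beta e^{-t_{k-1}}/\gamma_k$. Then $\sigma_k\asymp k^{1-a}$ and $\sigma=\inf_k\sigma_k$. Recall that $-\log\mathbb P(\tau>s)\sim s$.

For $s\ge2$, there are two upper bounds:
$$
\mathbb P(\gamma_kT_k>s)\le\mathbb P(\tau>\sigma_ks),
$$
$$
\mathbb P(\gamma_kT_k>s)\le\mathbb P\big(\operatorname{tr}P_{k-1}>Ks^{1/(2\beta)}\big)+\mathbb P(\tau>ck\sqrt s)\le Cs^{-c(k-1)}.
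$$
The first follows from (C.1). The second uses $T_k\le(\operatorname{tr}P_{k-1})^\beta\tau_k$ and Lemma 1.

Sum the first bound over $k\le k_*$ and the second over $k>k_*$. If $a\le1$, take $k_*=\lfloor s\rfloor$. If $a>1$, take $k_*=\lceil(s/\log s)^{1/a}\rceil$, for which
$$
\sigma_{k_*}s\asymp k_*\log s\asymp s^{1/a}(\log s)^{1-1/a}.
$$
This proves the upper bounds on $\mathbb P(S>s)$.

For the lower bounds, fix $\xi\in(0,1]$. Suppose that $\tau_j\le\xi e^{-t_{k-1}}$ for all $j<k$. Since $\sum_{j<k}\gamma_je^{t_{j-1}}\le e^{t_{k-1}}$, (C.1) gives $\sum_{j<k}\gamma_jT_j\le C\xi$. Hence
$$
\Sigma_{k-1}\preceq e^{C\xi-t_{k-1}/\beta}\,\Sigma_0.
$$
Let $\mathsf e$ be a unit eigenvector of $\Sigma_0$ for $\lambda_0$. If also $(\mathsf e^\dagger\omega_k)^2\ge e^{-\xi}$, then $\gamma_kT_k\ge e^{-C\xi}\tau_k/\sigma_k$. By independence,
$$
\mathbb P(\gamma_kT_k>s)\ge c_\xi\,\mathbb P(\tau\le\xi e^{-t_{k-1}})^{k-1}\,\mathbb P(\tau>e^{C\xi}\sigma_ks),
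$$
where $C$ does not depend on $k$ or $\xi$.

If $a\le1$, let $s\to\infty$ with $k$ and $\xi$ fixed, then optimise over $k$ and let $\xi\to0$. If $a>1$, take $\xi=1$ and $k=k_*$. The middle factor is then at least $e^{-Ck\log k}$, because $\mathbb P(\tau\le y)\ge cy^{m/(2\beta)}$ for $y\le1$. ∎

The next lemma shows that the estimate recovers when $t_n$ reaches approximately $2\beta S$.

**Lemma 3.** *Fix $\varepsilon>0$ and $\xi\in(0,1)$.*

1. *There is $C_\varepsilon$ such that $2\beta S_n\ge t_n+C_\varepsilon$ implies $d_n>\varepsilon$.*
2. *$\mathbb P\big(d_n>\varepsilon,\ 2\beta S\le(1-\xi)t_n\big)\le Ce^{-c(\log n)^2}$.*

*Proof.* Set $M=(\det\Sigma)^{-b/2}\Sigma$, so that $\Sigma=(\det M)^{b/g}M$. Maps of this type are known to relate the affine-invariant metrics to one another [17].

By (1), $\operatorname{tr}U_k=\gamma_k(2T_k-mr)$. Substitution in (A.1) removes the transverse expansion:
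$$
M_k=e^{-g\gamma_k/(2\beta)}\Big[M_{k-1}+(e^{g\gamma_kT_k}-1)\frac{x_kx_k^\dagger}{x_k^\dagger M_{k-1}^{-1}x_k}\Big]. \tag{C.2}
$$
The matrices $e^{gt_k/(2\beta)}M_k$ increase with $k$. The $k$-th one has largest eigenvalue at least $\lambda_{\min}(M_0)e^{g\gamma_kT_k}$. Therefore
$$
Cd_n\ge\log\lambda_{\max}(M_n)\ge g\Big(S_n-\frac{t_n}{2\beta}\Big)+\log\lambda_{\min}(M_0).
$$
This proves item 1.

For item 2, let $n$ be large and $N=\lceil(\log n)^8\rceil$. Outside an event of probability at most $Ce^{-c(\log n)^2}$,
$$
\Sigma_k\in\mathcal K\ \text{ for all }k\ge N,\qquad\tau_k\le\max(k,N)^{1/4}\ \text{ for all }k. \tag{C.3}
$$
Assume (C.3), and put $F(\Sigma)=\log\operatorname{tr}M$.

*Steps $k\le N$.* If $T_k\le1$, then (C.2) gives $\operatorname{tr}M_k\le e^{g\gamma_k}\operatorname{tr}M_{k-1}$. If $T_k>1$, then $\delta_k>1$, and (C.1) gives
$$
x_k^\dagger M_{k-1}^{-1}x_k=(\det\Sigma_{k-1})^{b/2}\delta_k\ge N^{-C}.
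$$
In that case $\operatorname{tr}M_k\le\operatorname{tr}M_{k-1}+N^Ce^{gS}$. Combining the two cases,
$$
F(\Sigma_N)\le gS+C\log N. \tag{C.4}
$$

*Steps $k>N$.* Let $Z$ be either $F$ or $D$. For $\Sigma_{k-1}\in\mathcal K$, one has $T_k\le C\tau_k$, and
$$
Z(\Sigma_k)-Z(\Sigma_{k-1})\le\gamma_kf_Z(\Sigma_{k-1},x_k)+C\gamma_k^2(1+\tau_k)^2,\qquad|f_Z|\le C(1+\tau_k).
$$
For $D$, this follows from (A.3), with $f_D=\langle\nabla D,\nabla\ell\rangle$. For $F$, it holds with
$$
f_F=g\Big(Tq-\frac1{2\beta}\Big),\qquad q=\frac{|x|^2}{(x^\dagger M^{-1}x)\operatorname{tr}M}\in[0,1],
$$
by (C.2) and Hoeffding's inequality $\log(1+q(e^y-1))\le qy+y^2/8$.

Let $\bar f_Z(\Sigma)=\mathbb Ef_Z(\Sigma,x)$, and fix $\rho\in(0,1]$. After conditional centring, the variables
$$
\gamma_kf_Z(\Sigma_{k-1},x_k)\,\mathbf 1\{\Sigma_{k-1}\in\mathcal K,\ \tau_k\le k^{1/4}\}
$$
are martingale differences bounded by $Ck^{-3/4}$. By the maximal Azuma inequality, their partial sums from $N$ onward stay within $\rho/4$ of zero, except with probability at most $2e^{-c\rho^2\sqrt N}$.

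The truncation biases and the second-order terms are bounded by tails of convergent deterministic series. Thus, outside an event of the required size,
$$
Z(\Sigma_k)-Z(\Sigma_j)\le\sum_{i=j+1}^k\gamma_i\bar f_Z(\Sigma_{i-1})+\rho\qquad(N\le j\le k).
$$

Suppose that $\bar f_Z\le-v<0$ on $\mathcal K\cap\{Z\ge L\}$. Apply the last inequality from the last index in $[j,k]$ at which $Z<L$, or from $j$ if there is none. Since $\bar f_Z$ is bounded on $\mathcal K$ and $N$ is large, this gives
$$
Z(\Sigma_k)\le\max\big\{L+2\rho,\ Z(\Sigma_j)-v(t_k-t_j)+\rho\big\}. \tag{C.5}
$$

*Return to a compact set.* On $\mathcal K$, the determinant is bounded below, so $q\le C|x|^2/(\delta_x\operatorname{tr}M)$. As $q\le q^\beta$,
$$
Tq\le C\tau(\operatorname{tr}M)^{-\beta}.
$$
Hence (C.5) holds for $F$, with $v=(1-\xi/2)g/(2\beta)$ and a large fixed $L$.

Let $j_n$ be the first index with $t_{j_n}\ge(1-\xi/2)t_n$, and assume $2\beta S\le(1-\xi)t_n$. Apply (C.5) between $N$ and $j_n$. Since $(1-\xi/2)^2>1-\xi$, and both $\log N$ and $t_N$ are $o(t_n)$, (C.4) gives $F(\Sigma_{j_n})\le L+2$. So $\Sigma_{j_n}$ lies in a fixed compact set, and $D(\Sigma_{j_n})\le C$.

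*Return to the ball.* By geodesic convexity, $D/\mathrm d(\cdot,I)$ is nondecreasing along rays from $I$, and $\|\nabla D\|\ge D/\mathrm d(\cdot,I)$. Therefore $D\ge D_\varepsilon>0$ outside the ball of radius $\varepsilon$. Moreover, $\bar f_D=-\|\nabla D\|^2$ is bounded away from zero on $\{D\ge D_\varepsilon/4\}$.

Take $\rho\le D_\varepsilon/4$, and apply (C.5) to $D$ between $j_n$ and $n$. As $t_n-t_{j_n}\to\infty$, it gives $D(\Sigma_n)\le3D_\varepsilon/4$. Hence $d_n\le\varepsilon$. ∎

By Lemma 3,
$$
\mathbb P\Big(S_n>\frac{t_n+C_\varepsilon}{2\beta}\Big)\le\mathbb P(d_n>\varepsilon)\le\mathbb P\Big(S>\frac{(1-\xi)t_n}{2\beta}\Big)+Ce^{-c(\log n)^2}.
$$
Proposition 3 now follows from Lemma 2, because $t_n=a\log n+O(1)$ and $\xi$ is arbitrary. ∎

## Appendix D. Proof of Proposition 4

The lower bounds on the error in items 2 and 3 follow from $\mathbb E\,d_n^2\ge\mathbb P(d_n>1)$ and Proposition 3.

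For the rest, let $\Phi=\chi(\mathrm d^2(\cdot,I))$. Here $\chi$ is smooth, nondecreasing, equal to the identity on $[0,1]$, and constant on $[2,\infty)$. The covariant derivatives of $\Phi$ are bounded. Taylor's formula along the geodesic step gives
$$
\Phi(\Sigma_n)=\Phi+\gamma_n\langle\nabla\Phi,\nabla\ell\rangle+\tfrac12\gamma_n^2\nabla^2\Phi(\nabla\ell,\nabla\ell)+O(\gamma_n^3\|\nabla\ell\|^3),
$$
with the right side evaluated at $\Sigma_{n-1}$.

At $I$, the Hessian of $D$ is the information metric, and $\mathbb E\|\nabla\ell\|^2=\bar m:=m(m+1)/2$. On the ball of radius $\varepsilon<1$, it follows that
$$
\langle\nabla\Phi,\nabla D\rangle=(2+O(\varepsilon))\Phi,\qquad\tfrac12\mathbb E\,\nabla^2\Phi(\nabla\ell,\nabla\ell)=\bar m+O(\varepsilon).
$$
On the rest of $\mathcal K$, the expected increment of $\Phi$ is $O(\gamma_n)$. The complement of $\mathcal K$ has exponentially small probability. So $\phi_n=\mathbb E\,\Phi(\Sigma_n)$ satisfies, for $n\ge n(\varepsilon)$,
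$$
\phi_n=\big(1-(2+O(\varepsilon))\gamma_n\big)\phi_{n-1}+(\bar m+O(\varepsilon))\gamma_n^2+O\big(\gamma_n\mathbb P(d_{n-1}>\varepsilon)\big), \tag{D.1}
$$
with implied constants independent of $\varepsilon$.

Recall the following elementary fact, a form of Chung's lemma [18]. If $y_n=(1-B\gamma_n)y_{n-1}+w_n$ and $aB>1$, then
$$
|y_n|\le Cn^{-aB}+C\sum_{k\le n}(k/n)^{aB}|w_k|.
$$
If in addition $n^2w_n\to w$, then $ny_n\to w/(aB-1)$.

Since $a>\frac12$, this applies to the upper and lower comparison recursions for (D.1) when $\varepsilon$ is small. If $\kappa>1$, the last term of (D.1) is $o(n^{-2})$. Letting $\varepsilon\to0$ gives $n\phi_n\to a^2\bar m/(2a-1)$.

In all cases,
$$
\phi_n\le\frac Cn\Big(1+\sum_{k<n}\mathbb P(d_k>\varepsilon)\Big).
$$
In item 2, this is at most $n^{-\kappa+o(1)}$. In item 3, splitting the sum at $\sqrt n$ shows that it is at most $e^{-c\Lambda_n}$ for large $n$.

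It remains to remove the truncation. By Lemma 1 and (C.1), every moment of $T_k$ is bounded uniformly in $k$. The triangle inequality gives $d_n\le d_0+C\sum_{k\le n}\gamma_k(1+T_k)$, so $\|d_n\|_{L^p}\le C_p\log n$ for every $p>2$. By Hölder's inequality,
$$
|\mathbb E\,d_n^2-\phi_n|\le C\,\mathbb E[d_n^2\mathbf 1_{d_n>1}]\le C_p(\log n)^2\,\mathbb P(d_n>1)^{1-2/p}.
$$
Proposition 3, with $p$ arbitrarily large, now yields all three items. ∎
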